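# Exact minimax risk for the effective conductivity of an unresolved medium

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a periodic scalar conductor with $N$ voxels in dimension $d\ge2$. Its conductivity lies between fixed positive constants $m$ and $M$, has asymptotically known mean, and has no smoothness. The data are $n$ independent locations drawn with density proportional to the conductivity. When $n=N^\beta$ with $(k-1)/k<\beta<k/(k+1)$, the minimax risk for any continuous function of the effective tensor converges to half of its largest gap between two ergodic media with the same correlation functions through order $k$. For a directional conductivity this limit is half the width of the Wiener bounds times $\rho^{k-1}$, where $\rho=(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)$. For the geometric mean of the principal conductivities of a planar two-phase medium there is a similar formula involving the Hashin–Shtrikman bounds. When all values in $[m,M]$ are allowed, a nonzero linear tensor contrast is consistently estimable exactly when $n\ge N^{1-o(1)}$, and we find the sharp exponent of its risk from there up to $n=o(N\log N)$.

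## 1 Unresolved media and statistical results

An effective conductivity is most useful when a medium contains more microstructure than can be resolved. Schubr [1] studied its estimation from locations drawn with density proportional to the local conductivity, and found the rate $n^{-\min(1/2,\,4s/(4s+d))}$ over a fixed Hölder ball. There the sample eventually reconstructs the whole coefficient. We ask what the same observations reveal when the microstructure is finer than their spacing, so that most of the medium is never visited.

The answer is given by correlation functions. As the exponent of the sample size increases, the limiting risk falls in steps. On the $k$th step the sample is worth, in the worst case, exactly as much as complete knowledge of the correlation functions through order $k$.

Fix $d\ge2$ and $0<m<1<M$. The phase set $\Sigma$ is either $[m,M]$ or $\{m,M\}$. Divide the unit torus $\mathbb T^d$ into $N=2^{dJ}$ equal dyadic cubes, called voxels. Let $\mathcal V_N$ consist of the $\Sigma$-valued functions $f$ that are constant on voxels and satisfy $|\int f-1|\le N^{-1/3}$. The tolerance accommodates two-phase media, whose mean need not be able to equal one. We observe $n$ independent points with density $f/\int f$. The effective tensor is defined by

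$$e^\top K_fe=\min_{\phi\in H^1(\mathbb T^d)}\int f|e+\nabla\phi|^2. \tag{1}$$

It belongs to the set $\mathcal K$ of symmetric matrices between $mI$ and $MI$. For continuous $\Phi:\mathcal K\to\mathbb R$ put

$$R_{n,N}(\Phi)=\inf_{\widehat T}\sup_{f\in\mathcal V_N}\big(\mathbb E_f|\widehat T-\Phi(K_f)|^2\big)^{1/2}.$$

Limits are taken as $N\to\infty$ with $n=n(N)$.

A *random medium* is a stationary ergodic field $a:\mathbb Z^d\to\Sigma$ of mean one, extended as a constant on each unit cube. Two random arrays *match to order $k$* if their correlation functions $\mathbb E\,a(x_1)\cdots a(x_l)$ agree for all $l\le k$ and all points, with repetitions allowed. Let $\mathcal G_k\subset\mathcal K\times\mathcal K$ be the closure of the set of pairs of homogenized tensors of random media that match to order $k$. Write

$$\Delta_k(\Phi)=\max_{(K,K')\in\mathcal G_k}|\Phi(K)-\Phi(K')|.$$

**Theorem 1.** *Let $k\ge1$ and suppose that $\log n/\log N\to\beta$ with $(k-1)/k<\beta<k/(k+1)$. For either phase set and every continuous $\Phi$,*

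$$R_{n,N}(\Phi)\longrightarrow\tfrac12\Delta_k(\Phi).$$

*For closed sets $\mathcal H_0,\mathcal H_1\subset\mathcal K$, consider testing $K_f\in\mathcal H_0$ against $K_f\in\mathcal H_1$. If $\mathcal H_0\times\mathcal H_1$ misses $\mathcal G_k$, there are tests whose worst errors tend to zero. If its interior in $\mathcal K\times\mathcal K$ meets $\mathcal G_k$, every test has sum of worst errors at least $1-o(1)$.*

For two basic quantities we compute the steps and locate their ends more precisely. Put

$$\rho=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}.$$

**Theorem 2.** *Let $k\ge1$. In each of the following cases, $R_{n,N}(\Phi)\to\Delta_k(\Phi)/2$ whenever $N^{(k-1)/k}\ll n\ll N^{k/(k+1)}$.*

*(a) For either phase set, a unit vector $e$, and $\Phi(K)=e^\top Ke$,*

$$\Delta_k(\Phi)=\frac{(M-1)(1-m)}{M+m-1}\,\rho^{k-1}.$$

*(b) For $d=2$, $\Sigma=\{m,M\}$ and $\Phi(K)=\sqrt{\det K}$,*

$$\Delta_k(\Phi)=\frac{(M-m)(M-1)(1-m)}{(2M+m-1)(M+2m-1)}\,\rho^{2\lfloor(k-1)/2\rfloor},$$

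*and this gap is attained by a pair of isotropic tensors in $\mathcal G_k$.*

The two prefactors are the widths of the Wiener bounds and of the Hashin–Shtrikman bounds [2]. For $m=1/2$ and $M=2$, the directional risk tends to $1/6$ when $1\ll n\ll N^{1/2}$, to $1/18$ when $N^{1/2}\ll n\ll N^{2/3}$, and so on. Section 6 treats sample sizes near $N$. Section 7 transfers the limit in Theorem 1 to the Hölder classes of [1] with growing radius.

Bounds using correlations of increasing order go back to Beran [3] and Milton [4]. We use the analytic representation of Bergman [5] and Milton, and the classical realization of a scalar conductivity function by laminates [6, Chapter 18]. These bounds depend on a few integrals of the correlation functions, whereas $\mathcal G_k$ requires the functions themselves to agree. Fernández and Fritzen [7] give computed examples with equal two-point functions and different effective tensors.

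In statistics, polynomial approximation and moment matching are established tools for additive functionals [8, 9, 10], and the thresholds $N^{1-1/k}$ appear in [11]. Kong and Valiant [12] estimate spectral moments of a covariance matrix from a sublinear sample. The effective tensor is nonlocal and couples all length scales. The main new step here turns two arbitrary media with nearly equal sample statistics into two ergodic media with exactly equal correlations, while nearly preserving both tensors. We do not evaluate $\Delta_k$ for general $\Phi$ or determine the limiting risk at the thresholds.

## 2 Field expansions and finite blocks

Constants $C$ depend only on $d,m,M$ unless indicated otherwise. Put

$$c=\frac{M+m}2,\qquad r=\frac{M-m}2,\qquad\theta=\frac rc=\frac{2\rho}{1+\rho^2},\qquad b=\frac{c-f}r.$$

Thus $f=c(1-\theta b)$ and $|b|\le1$. Let $\Gamma$ be the orthogonal projection of $L^2(\mathbb T^d)^d$ onto periodic gradients. By the Calderón–Zygmund theorem it is bounded on $L^4$. The minimizing field $q_{f,e}=e+\nabla\phi$ in (1) satisfies $\Gamma(fq_{f,e})=0$ and $K_fe=\int fq_{f,e}$. Hence

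$$q_{f,e}=\sum_{j\ge0}(\theta\Gamma b)^je,\qquad K_f=c\Big(I-\sum_{j\ge1}\theta^jZ_j(f)\Big),\qquad Z_j(f)e=\int b(\Gamma b)^{j-1}e. \tag{2}$$

Interpolation gives $p>2$ with $\theta\|\Gamma\|_{p\to p}<1$, and therefore the Meyers bound $\|q_{f,e}\|_p\le C|e|$. The weak equations also give

$$e'^\top(K_{f'}-K_f)e=\int(f'-f)\,q_{f,e'}\cdot q_{f',e},\qquad\|q_{f',e}-q_{f,e}\|_2\le m^{-1}\|(f'-f)q_{f,e}\|_2. \tag{3}$$

In particular, $f\mapsto K_f$ is uniformly continuous in $L^2$ on the functions with values in $[m,M]$.

All our estimators split the data into $k\le n$ groups of size $\lfloor n/k\rfloor$ and use the voxel histograms $\widehat f_1,\dots,\widehat f_k$, each of integral one. For $f\in\mathcal V_N$ and $h\in L^2$,

$$\|\mathbb E\widehat f_l-f\|_\infty\le CN^{-1/3},\qquad\operatorname{Var}\int h\widehat f_l\le\frac{Ck}n\|h\|_2^2. \tag{4}$$

So the covariance matrix of the $N$ values of $\widehat f_l$ has norm at most $CkN/n$.

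For a symmetric elliptic coefficient $a$ on a cube $Q$, define

$$e^\top U(a)e=\min_{\phi\in H_0^1(Q)}\frac1{|Q|}\int_Q(e+\nabla\phi)\cdot a(e+\nabla\phi),$$

$$e^\top V(a)e=\min_{u\perp\nabla H^1(Q)}\frac1{|Q|}\int_Q(e+u)\cdot a^{-1}(e+u).$$

We use the following standard facts [13, 14]. At a constant tensor $K$ these matrices equal $K$ and $K^{-1}$. Both are continuous under H-convergence, and in particular under almost everywhere convergence of uniformly elliptic coefficients. Rescalings of a periodic medium H-converge to its effective tensor. Rescalings of a random medium H-converge almost surely to its homogenized tensor.

If the torus is tiled by equal cubes $Q$, gluing minimizers in (1) and in its dual principle gives

$$K_f\le\operatorname{avg}_QU(f|_Q),\qquad K_f^{-1}\le\operatorname{avg}_QV(f|_Q). \tag{5}$$

The same bounds hold for $U$ and $V$ of a tiled cube.

A *block* is a random $\Sigma$-valued array on a cube of $L^d$ voxels, with $L$ a power of two. Its mean is the expectation of its spatial average.

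**Lemma 1.** *A pair $(K,K')$ lies in $\mathcal G_k$ if and only if, for every $\epsilon>0$, there are blocks $a,a'$ of the same size that match to order $k$, have mean within $\epsilon$ of one, and satisfy*

$$\mathbb EU(a)\le K+\epsilon I,\qquad\mathbb EV(a)\le K^{-1}+\epsilon I,$$

*together with the same inequalities for $a',K'$. The mean can then be taken to equal one.*

*Proof.* Restrictions of two matching random media to a large cube give such blocks, with mean one.

Conversely, suppose the blocks are given. Replacing both by the constant $m$ or $M$ with the same probability $O(\epsilon)$ makes their common mean one. Tile $\mathbb Z^d$ by independent copies of each block and apply a uniform random shift modulo $L$. The resulting fields are stationary and ergodic. They match to order $k$, because a monomial factors over the tiles. By gluing and the law of large numbers, the homogenized tensor of the first lies between $(\mathbb EV(a))^{-1}$ and $\mathbb EU(a)$. It is therefore $K+O(\epsilon)$, and the second is $K'+O(\epsilon)$. ∎

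## 3 Rearrangements and the upper bound

Approximately equal moments can be made exactly equal by mixing in a correction, as in [15], but the cost grows with the number of moments. We have about $N^k$ moments, and their estimation error is only a small negative power of $N$. We therefore first average over a large group that nearly preserves the effective tensor. This leaves few distinct moments.

Write $P_j$ for averaging over the dyadic cubes of side $2^{-j}$. A *shift of generation $j$* acts on each such cube as a translation modulo its side. The translation may depend on the cube.

**Lemma 2.** *For a shift $\tau$ of generation $j$, an integer $1\le w\le j$, and a vector field $u\in L^4$,*

$$\|\Gamma(u\circ\tau)-(\Gamma u)\circ\tau\|_2\le2\|P_{j+w}u-P_{j-w}u\|_2+C2^{-w/8}\|u\|_4. \tag{6}$$

*Proof.* Split $u$ into $u_-=P_{j-w}u$, $u_+=u-P_{j+w}u$, and the remaining middle part. Since $\tau$ preserves volume, the middle part contributes the first term of (6).

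Both $u_-$ and $P_j\Gamma u_-$ are fixed by $\tau$, and $\Gamma$ commutes with translations. So $u_-$ contributes at most

$$2\|(I-P_j)\Gamma u_-\|_2\le C\sup_{|h|_\infty\le2^{-j}}\|u_-(\cdot+h)-u_-\|_2\le C2^{-w/2}\|u\|_2.$$

The last step holds because such a translation moves only a fraction $O(2^{-w})$ of each cube of side $2^{w-j}$ out of that cube.

Next solve $\Delta z=u_+$ componentwise. The field $u_+$ has mean zero on each dyadic cube of side $2^{-j-w}$, so Poincaré's inequality gives $\|\nabla z\|_2\le C2^{-j-w}\|u\|_2$. Also $\|\nabla^2z\|_4\le C\|u\|_4$. With $\phi=\operatorname{div}z$ and the skew matrix $\Omega_{il}=\partial_lz_i-\partial_iz_l$, we have

$$\Gamma u_+=\nabla\phi,\qquad u_+-\Gamma u_+=\operatorname{div}\Omega.$$

Each cube of side $2^{-j}$ splits into at most $2^d$ boxes on which $\tau$ is an ordinary translation. Let $\zeta$ be the minimum of one and $2^{j+w/2}$ times the distance to the boundaries of these boxes. Then $|\{\zeta\ne1\}|\le C2^{-w/2}$, the function $\zeta\,(\phi\circ\tau)$ lies in $H^1(\mathbb T^d)$, and

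$$\|\nabla(\zeta\,(\phi\circ\tau))-(\nabla\phi)\circ\tau\|_2\le C2^{-w/8}\|\nabla\phi\|_4+2^{j+w/2}\|\phi\|_2\le C2^{-w/8}\|u\|_4.$$

The same estimate places $(\operatorname{div}\Omega)\circ\tau$ near the divergence-free field $\operatorname{div}(\zeta\,(\Omega\circ\tau))$. Since $\Gamma$ fixes gradients and annihilates divergence-free fields, (6) follows. ∎

Fix an integer $B\ge2$. A *cut sequence* consists of integers $0=j_0<j_1<\dots<j_B=J$ with $|j_i-iJ/B|\le J/(4B)$. It identifies each voxel with its digits $(x^1,\dots,x^B)$, from coarse to fine, where $x^i\in(\mathbb Z/2^{j_i-j_{i-1}}\mathbb Z)^d$. Each digit has at most $N^{2/B}$ values. Let $G$ be the group of voxel permutations of the form

$$x^i\longmapsto x^i+h_i(x^1,\dots,x^{i-1}),\qquad1\le i\le B,$$

with arbitrary functions $h_i$. We claim that for any $f,f'\in\mathcal V_N$ there is a cut sequence for which

$$\max_{g\in G}\big(|K_{f\circ g}-K_f|+|K_{f'\circ g}-K_{f'}|\big)=o(1), \tag{7}$$

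uniformly in $f,f'$.

Consider the fields $u_l=b(\Gamma b)^le$ for both media, all $l\ge0$, and all coordinate vectors $e$. They satisfy $\|u_l\|_2\le1$ and $\|u_l\|_4\le C^l$. Put $w=\lfloor\sqrt J\rfloor$. For $0<i<B$ and large $J$, the range allowed for $j_i$ contains at least $\sqrt J/(5B)$ integers $j$ spaced by $2w$. The corresponding projections $P_{j+w}-P_{j-w}$ are mutually orthogonal. Hence $j_i$ can be chosen so that

$$\sum\theta^l\|(P_{j_i+w}-P_{j_i-w})u_l\|_2^2\le CB/\sqrt J,$$

where the sum runs over all these fields.

Every $g\in G$ factors as $\tau_B\circ\dots\circ\tau_1$, where $\tau_i$ changes only the $i$th digit and is a shift of generation $j_{i-1}$. The map $\tau_B\circ\dots\circ\tau_{i+1}$ preserves every dyadic cube of side $2^{-j_i}$. Composing $u_l$ with it therefore leaves $P_ju_l$ unchanged for $j\le j_i$. Since $j_{i-1}+w\le j_i$, we can apply (6) successively to $\tau_B,\dots,\tau_2$ with a small first term each time. The map $\tau_1$ is a translation of the torus. For each fixed $l$ we obtain

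$$\max_{g\in G}\|\Gamma(u_l\circ g)-(\Gamma u_l)\circ g\|_2=o(1).$$

Now $u_{l+1}=b\Gamma u_l$. By induction, the $l$th field of the medium $f\circ g$ is $u_l\circ g+o(1)$ in $L^2$. Thus $Z_{l+1}(f\circ g)=Z_{l+1}(f)+o(1)$, and likewise for $f'$. Uniform convergence of (2) proves (7).

Let $G$ act on $l$-tuples of voxels, for $1\le l\le k$. For each pair of entries of a tuple, record whether they coincide and, if not, the position and value of their first nonzero digit difference. These records are invariant under $G$, and they determine the orbit. Indeed, if $x$ and $y$ have the same records, the prescriptions $h_i(x_s^1,\dots,x_s^{i-1})=y_s^i-x_s^i$ are consistent and send $x$ to $y$. There are therefore at most $(BN^{2/B})^{k^2/2}$ orbits for each $l$ and each of the at most $J^B$ cut sequences.

Assume now the hypothesis of Theorem 1. Choose $0<\gamma<k\beta-(k-1)$, which is less than one, and then $B>8k^2/\gamma$. For large $N$ the total number of orbits, over all $l$ and all cut sequences, is at most $N^{\gamma/8}$. For each orbit $O$ set

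$$S_O(f)=\frac1{|O|}\sum_{x\in O}\prod_{s=1}^lf(x_s),\qquad\widehat S_O=\frac1{|O|}\sum_{x\in O}\prod_{s=1}^l\widehat f_s(x_s).$$

By (4), the bias of $\widehat S_O$ is $O(N^{-1/3})$. Expanding each histogram about its mean gives orthogonal terms indexed by the set of centered slots. For a nonempty set, the kernel is bounded by $C_k$ times the corresponding marginal of the uniform law on $O$. Every atom of this marginal is at most $1/N$, since $G$ is transitive on voxels. The squared $\ell^2$ norm of the kernel is thus at most $C_k/N$, and

$$\operatorname{Var}\widehat S_O\le\frac{C_k}N\sum_{t=1}^k\Big(\frac Nn\Big)^t\le C_kN^{-\gamma}.$$

Define

$$\widehat{\mathcal V}=\{f'\in\mathcal V_N:\ |S_O(f')-\widehat S_O|\le N^{-\gamma/4}\text{ for all }O\}. \tag{8}$$

By Chebyshev's inequality and a union bound, this set contains the true medium with probability tending to one, uniformly over $\mathcal V_N$.

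**Lemma 3.** *Along any sequence $N\to\infty$, let $f,f'\in\mathcal V_N$ satisfy $|S_O(f)-S_O(f')|\le2N^{-\gamma/4}$ for all $O$. Then every limit point of $(K_f,K_{f'})$ lies in $\mathcal G_k$.*

*Proof.* Take the cut sequence from (7) and a uniform random $g\in G$. Write a polynomial of degree at most $k$ in the voxel values as

$$F(a)=F(0)+\sum_{l=1}^k\sum_xF_l(x)\,a(x_1)\cdots a(x_l),$$

with symmetric $F_l$. Let $\|F\|$ be its supremum norm on $[m,M]^N$. Then

$$\mathcal L(F):=\mathbb EF(f\circ g)-\mathbb EF(f'\circ g)=\sum_{l,O}\big(S_O(f)-S_O(f')\big)\sum_{x\in O}F_l(x).$$

We show that each inner sum is at most $C_k\|F\|$ in absolute value.

Each pair condition defining $O$ has the form $\varphi(x_s)=\psi(x_t)$ for maps $\varphi,\psi$ into a finite set. It is either $x_s=x_t$ or an equation

$$(x_s^1,\dots,x_s^{i-1},x_s^i+h)=(x_t^1,\dots,x_t^i).$$

Its indicator is $\mathbb E\,\varepsilon_{\varphi(x_s)}\varepsilon_{\psi(x_t)}$ for independent uniform signs $\varepsilon$. Using independent families of signs for the different pairs gives

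$$1_O(x)=\mathbb E\,y_1(x_1)\cdots y_l(x_l)$$

for random sign arrays $y_1,\dots,y_l$. For each realization, consider the polynomial $(t_0,\dots,t_l)\mapsto F(t_0\mathbf 1+\sum_st_sy_s)$. It has degree at most $k$ and is bounded by $\|F\|$ on a neighborhood of $(1,0,\dots,0)$ that does not depend on $N$. All its coefficients are therefore bounded by $C_k\|F\|$. The coefficient of $t_1\cdots t_l$ is $l!\sum_xF_l(x)\prod_sy_s(x_s)$. Taking expectations proves the bound.

It follows that $|\mathcal L(F)|\le C_kN^{-\gamma/8}\|F\|$. By the Hahn–Banach and Riesz theorems, $\mathcal L$ is represented by a signed measure $\sigma_+-\sigma_-$ on $[m,M]^N$ of total variation $o(1)$. Its total mass is $\mathcal L(1)=0$. Add $\sigma_-$ to the law of $f\circ g$, add $\sigma_+$ to the law of $f'\circ g$, and normalize. The resulting arrays match exactly to order $k$.

In the two-phase case, round each entry independently to $m$ or $M$ while preserving its conditional mean. This preserves multilinear moments, which determine all moments of degree at most $k$ on $\{m,M\}^N$. It does not alter $f\circ g$ or $f'\circ g$.

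With probability $1-o(1)$ the two arrays belong to the finite orbits of $f$ and $f'$. Repeat each array periodically over a sufficiently large cube. By periodic homogenization and (7), the first block has $\mathbb EU=K_f+o(1)$ and $\mathbb EV=K_f^{-1}+o(1)$, and similarly for the second. The blocks still match, and their mean tends to one. Lemma 1 applies. ∎

Estimate $\Phi(K_f)$ by the midpoint of the range of $\Phi(K_{f'})$ over $f'\in\widehat{\mathcal V}$, and by $\Phi(I)$ if (8) is empty. This is a function of the voxel counts. By Lemma 3 and compactness, the range has diameter at most $\Delta_k(\Phi)+o(1)$, uniformly in the data. The loss is bounded, so $\limsup R_{n,N}(\Phi)\le\Delta_k(\Phi)/2$.

For testing, accept when some member of $\widehat{\mathcal V}$ has its tensor in $\mathcal H_0$. If $\mathcal H_0\times\mathcal H_1$ misses $\mathcal G_k$, then for large $N$ the set $\widehat{\mathcal V}$ cannot contain media from both hypotheses. Both worst errors tend to zero.

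## 4 Matching blocks and the lower bound

Take two blocks of side $L$ and mean one that match to order $k$. Tile the torus by independent copies of each, and let $\mathsf Q,\mathsf Q'$ be the resulting mixture laws of the sample. We claim that

$$\operatorname{TV}(\mathsf Q,\mathsf Q')\le N\Big(\frac{C_L\,n}{(k+1)N}\Big)^{k+1}+2\exp(-n/4), \tag{9}$$

with $C_L$ independent of $k$ and of the blocks.

Observe instead a Poisson process of intensity $2nf/m$. Except with probability at most $\exp(-n/4)$, it has at least $n$ points, and $n$ of them in random order form the original sample. The voxel counts are sufficient. With $\lambda=2n/(mN)$, the counts $(n_x)$ in one tile have probability

$$\mathbb E\prod_x\exp(-\lambda a(x))\frac{(\lambda a(x))^{n_x}}{n_x!}.$$

Expand the exponentials. The terms of degree at most $k$ agree for the two blocks. The absolute values of the terms of degree $j$, summed over all count vectors, add up to

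$$\mathbb E\Big(2\lambda\sum_xa(x)\Big)^j\Big/j!\le y^j/j!,\qquad y=2\lambda ML^d.$$

The distance in one tile is therefore at most $\sum_{j>k}y^j/j!$. This is at most $(3y/(k+1))^{k+1}$ when $y\le k+1$, and otherwise that bound on the distance is trivial. Summing over the tiles proves (9).

For fixed $L$, both priors give $\operatorname{Var}\int f=O(1/N)$. Hence $f\in\mathcal V_N$ with probability tending to one. Suppose that (9) tends to zero, and that under the two priors $\Phi(K_f)$ is within $\delta$ of $t$ and $t'$ respectively, with probability tending to one. These three numbers may depend on $N$. Restrict both mixtures to these events and integrate

$$(\widehat T-t)^2+(\widehat T-t')^2\ge(t-t')^2/2$$

against their common part, whose mass tends to one. The triangle inequality in $L^2$ gives

$$R_{n,N}(\Phi)\ge(1-o(1))\frac{|t-t'|}2-\delta. \tag{10}$$

Now let $(K,K')\in\mathcal G_k$ and take the blocks of Lemma 1. By (5) and the law of large numbers, $K_f$ is within $C\epsilon$ of $K$ under the first prior, and of $K'$ under the second, with probability tending to one. If $1\ll n\ll N^{k/(k+1)}$, then (9) tends to zero. Letting $\epsilon\to0$ in (10) gives

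$$\liminf R_{n,N}(\Phi)\ge\Delta_k(\Phi)/2$$

throughout that range. If $(K,K')$ is interior to $\mathcal H_0\times\mathcal H_1$, the same priors concentrate on the two hypotheses for small $\epsilon$, and (9) gives the testing bound. This proves Theorem 1.

## 5 Explicit constants

For $|z|<1$, the coefficient

$$f_z=\frac{1-2zb+z^2}{1-z^2}=\frac{1+b}2\,\frac{1-z}{1+z}+\frac{1-b}2\,\frac{1+z}{1-z}$$

has positive real part. Its effective tensor $K_f(z)$ is holomorphic, symmetric, and real for real $z$. For nonzero complex $e$, the number $\bar e^\top K_f(z)e=\int f_z|q_{f_z,e}|^2$ has positive real part. Moreover $K_f=\sqrt{mM}\,K_f(\rho)$, and near zero (2) gives

$$K_f(z)=\frac{1+z^2}{1-z^2}\Big(I-\sum_{j\ge1}\Big(\frac{2z}{1+z^2}\Big)^jZ_j(f)\Big). \tag{11}$$

Thus $Z_1,\dots,Z_k$ determine the Taylor coefficients through order $k$. For two phases, $z$ is the variable used to accelerate the series in [16].

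Put $\widehat b_l=(c-\widehat f_l)/r$ and $\widehat Z_je=\int\widehat b_j\Gamma\widehat b_{j-1}\cdots\Gamma\widehat b_1e$. For $1\le j\le k\le n$ we have

$$\mathbb E_f|\widehat Z_j-Z_j(f)|^2\le C^k\Big(N^{-2/3}+\frac1n\Big(1+\frac{kN}n\Big)^{k-1}\Big). \tag{12}$$

The proof uses $L^4$ square functions, as does the cubic estimate in [1]. Write $\bar b=\mathbb E\widehat b_l$. By independence and (4), the bias is at most $C^kN^{-1/3}$. For unit vectors $e,e'$ set $v_0=e$, $v_l=\Gamma\widehat b_lv_{l-1}$ and $w_l=(\Gamma\bar b)^le'$. Revealing the groups in turn gives the martingale decomposition

$$e'^\top(\widehat Z_j-\mathbb E\widehat Z_j)e=\sum_{l=1}^j\int(\widehat b_l-\bar b)\,v_{l-1}\cdot w_{j-l}.$$

By (4) and Hölder's inequality, the $l$th term has variance at most

$$\frac{Ck}n\,\|w_{j-l}\|_4^2\,\big\|(\mathbb E|v_{l-1}|^2)^{1/2}\big\|_4^2.$$

Here $\|w_{j-l}\|_4\le C^k$. By the Marcinkiewicz–Zygmund theorem, $\Gamma$ is also bounded on $L^4$ functions with values in a Hilbert space, which we take to be $L^2$ of the sample space. Independence gives $\mathbb E|\widehat b_lv_{l-1}|^2\le C(1+kN/n)\,\mathbb E|v_{l-1}|^2$ pointwise. So each step multiplies the last squared norm by at most $C(1+kN/n)$. This proves (12).

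We next solve an extremal problem. Put $\alpha=(c-1)/r\in(-1,1)$. Let $\mathcal D$ consist of the holomorphic functions on the unit disc that have positive real part, are real on the real axis, and satisfy $D(z)=1-2\alpha z+O(z^2)$. Let $\mathcal D_*$ be the subclass with $D(z)D(-z)=1$. Let $\mathcal S$ consist of the holomorphic functions on the disc that are bounded by one in modulus and real on the real axis. Two applications of Schwarz's lemma show that

$$D=\frac{1-zs_0}{1+zs_0},\qquad s_0=\frac{\alpha+zs}{1+\alpha zs} \tag{13}$$

is a bijection between $s\in\mathcal S$ and $D\in\mathcal D$. Two functions $D,\widetilde D$ agree through order $k$ exactly when $s-\widetilde s=O(z^{k-1})$.

The subclass $\mathcal D_*$ corresponds to odd $s$, that is, to $s(z)=zs_*(z^2)$ with $s_*\in\mathcal S$. In this subclass, agreement through order $k$ means that $s_*-\widetilde s_*=O(z^{\lfloor(k-1)/2\rfloor})$.

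The value $\sqrt{mM}\,D(\rho)$ is a real Möbius function of $s(\rho)$ with no pole in $[-1,1]$. At $s(\rho)=-1,-\rho,\rho,1$ it equals, respectively,

$$1,\qquad\frac{M(m+1)}{2M+m-1},\qquad\frac{m(M+1)}{M+2m-1},\qquad\frac{mM}{M+m-1}.$$

The outer and inner differences are the two prefactors in Theorem 2.

Suppose a real Möbius map $\psi$ takes $[-1,1]$ onto a bounded interval of length $W$. For $0<x<1$ and an integer $l\ge0$,

$$\max\big\{|\psi(s(x))-\psi(\widetilde s(x))|:\ s,\widetilde s\in\mathcal S,\ s-\widetilde s=O(z^l)\big\}=Wx^l. \tag{14}$$

Indeed, $\psi$ is a real automorphism of the disc followed by an affine map of slope $\pm W/2$. The automorphism preserves $\mathcal S$ and the order of contact, so we may omit it. Schwarz's lemma applied to $(s-\widetilde s)/2$ gives the upper bound, and $s=-\widetilde s=z^l$ attains it.

Apply (14) to $s$ at $\rho$ and to $s_*$ at $\rho^2$. We conclude that the expressions in Theorem 2 are the maxima of $\sqrt{mM}\,|D(\rho)-\widetilde D(\rho)|$ over pairs that agree through order $k$, taken in $\mathcal D$ for (a) and in $\mathcal D_*$ for (b). Denote this maximum by $\Delta$.

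For the upper risk bound, put $D_f(z)=e^\top K_f(z)e$ in (a) and $D_f(z)=\sqrt{\det K_f(z)}$ in (b). In (b) both eigenvalues lie in the right half-plane, so the principal root is holomorphic with positive real part. Also $f_{-z}=1/f_z$ because $b=\pm1$. The planar Keller–Dykhne identity $K_{1/f}=K_f/\det K_f$ [6, Chapter 3] then gives $D_f(z)D_f(-z)=1$.

When $N^{(k-1)/k}\ll n\le N$, the bound (12) tends to zero. Repeat the midpoint construction of Section 3, using the media whose $Z_1,\dots,Z_k$ lie within a slowly vanishing distance of their estimates. By Montel's theorem and (11), any two sequences of such media have subsequences along which the functions $D_f$ converge to members of $\mathcal D$, or of $\mathcal D_*$, that agree through order $k$. Hence $\limsup R_{n,N}(\Phi)\le\Delta/2$.

For the converse, take $D\in\mathcal D$ and write $b(t)=(c-t)/r$. The Herglotz representation of $1/D$ gives a probability measure $\mu$ on $[m,M]$ with

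$$\frac1{D(z)}=\int\frac{1-z^2}{1-2zb(t)+z^2}\,d\mu(t)=1+2\sum_{j\ge1}z^j\int T_j(b(t))\,d\mu(t), \tag{15}$$

where $T_j$ are the Chebyshev polynomials. Thus $\mu$ has mean one, and functions that agree through order $k$ give measures with the same first $k$ moments.

Cut the unit cube into thin layers of equal thickness normal to $e$, taking any unit $e$ in (b). Give the layers independent conductivities $t_i$ with law $\mu$. In the two-phase case, cut each layer into much thinner strips normal to a fixed unit vector $e'\perp e$. Given the $t_i$, assign the values $m,M$ to the strips independently, with mean $t_i$ in layer $i$. The conditional expectation of a product of $l$ point values is a polynomial of degree at most $l$ in the $t_i$. So the correlation functions through order $k$ depend only on the first $k$ moments of $\mu$.

Let the strip thickness and then the layer thickness tend to zero. By the law of large numbers and the lamination formula [6, Chapter 9], the coefficient H-converges to a constant tensor. It has eigenvector $e$ with eigenvalue

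$$\Big(\int t^{-1}d\mu\Big)^{-1}=\sqrt{mM}\,D(\rho).$$

In the planar two-phase case its other eigenvalue is

$$\int\frac{mM}{M+m-t}\,d\mu(t)=\frac{\sqrt{mM}}{D(-\rho)}.$$

For $D\in\mathcal D_*$ the two are equal. Finally, evaluate the layered coefficients at the centers of a fine voxel grid. This preserves the mean and the matching, and it changes $\mathbb EU$ and $\mathbb EV$ arbitrarily little. By Lemma 1, every pair $D,\widetilde D$ agreeing through order $k$ yields a pair in $\mathcal G_k$. Therefore $\Delta_k(\Phi)\ge\Delta$. Together with the lower bound of Section 4, this proves Theorem 2.

## 6 About one observation per voxel

In this section $\Sigma=[m,M]$. Fix a nonzero real symmetric matrix $A$, on which constants may depend, and put $\Phi_A(K)=\operatorname{tr}(AK)$.

**Theorem 3.** *For $\Sigma=[m,M]$ we have $\Delta_k(\Phi_A)^{1/k}\to\rho$ as $k\to\infty$. The risk $R_{n,N}(\Phi_A)$ tends to zero if and only if $\liminf\log n/\log N\ge1$. If $\log n/\log N\to1$ and $n=o(N\log N)$, then*

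$$R_{n,N}(\Phi_A)=\rho^{(1+o(1))\kappa_N},\qquad\kappa_N=\frac{\log N}{\log(n^{-1}N\log N)}.$$

*The risk is $O(N^{-\gamma})$ for some $\gamma>0$ if and only if $\liminf n/(N\log N)>0$.*

Moment matching of growing degree is standard for additive functionals [8, 10]. Here the gap becomes much smaller than the homogenization error of a fixed block, so Lemma 1 no longer suffices. We instead bound a derivative of the expected contrast in the fully interacting medium.

For the upper bound, Carathéodory's inequality bounds every Taylor coefficient of $e^\top K_f(z)e$ by two when $|e|=1$. Truncation at order $k$ therefore has error $O(\rho^k)$ at $z=\rho$. By (11) and Cauchy's estimate on $|z|=1/2$, the truncation is affine in $Z_1,\dots,Z_k$ with coefficients at most $C^k$. Substituting $\widehat Z_j$ and using (12) gives

$$R_{n,N}(\Phi_A)\le C\rho^k+C^k\Big(N^{-1/3}+n^{-1/2}(1+kN/n)^{(k-1)/2}\Big). \tag{16}$$

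For the lower bound we prove the following claim. For each $\epsilon>0$ there are $L$ and $c_\epsilon>0$ such that, for every $k\ge1$ and $N\ge L^d$, two blocks of side $L$ and mean one match to order $k$ and have independent tilings with

$$|\mathbb E\Phi_A(K_f)-\mathbb E'\Phi_A(K_f)|\ge c_\epsilon\rho^{(1+\epsilon)k}. \tag{17}$$

Under both tilings the variance of $\Phi_A(K_f)$ is at most $C_LN^{-(1-2/p)}$, with $p$ as in Section 2.

Fix a unit vector $v$ with $v^\top Av\ne0$. For each $\delta>0$ there are a finite union $E$ of dyadic cubes within distance $1/4$ of the center of the unit cube, and a Lipschitz function $Y$ compactly supported in the open unit cube, such that

$$0<\nu:=|E|\le\delta^2,\qquad\|\nabla Y-v1_E\|_2\le\delta\sqrt\nu. \tag{18}$$

To construct them, center the coordinates and start with the plate $|x\cdot v|\le h$, $|x_\perp|\le1/8$. Take $Y=\psi(x\cdot v)\zeta(x_\perp)$. Here $\psi$ is odd, equals the identity on $[0,h]$, decreases linearly to zero at $1/8$, and vanishes afterwards. The smooth function $\zeta$ is supported in the cross-section of the plate and is close to its indicator in $L^2$. The squared error in (18) is $2h$ times the squared error of $\zeta$, plus $O_\zeta(h^2)$, while the volume has order $h$. Choose $\zeta$, then $h$, and then approximate the plate by dyadic cubes. Their size fixes $L$.

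In tile $i$, give the copy $E_i$ of $E$ a random conductivity $t_i$. Give the rest of the tile the conductivity $t_0=(1-\nu c)/(1-\nu)$, which lies in $[m,M]$ for small $\delta$. Let $\mu_0$ be the arcsine law on $[m,M]$. Put $\ell=\lceil\eta k\rceil$, with $0<\eta<1$ to be chosen. The $t_i$ are independent with law

$$d\mu_\xi(t)=\Big(1+\sum_{j=k+1}^{k+\ell+1}\xi_jT_j(b(t))\Big)\,d\mu_0(t),\qquad\|\xi\|_1\le1.$$

By orthogonality, all these blocks have mean one and match to order $k$. Put $\Psi(\xi)=\mathbb E_\xi\Phi_A(K_f)$. We bound its gradient below at every $\xi$.

Let $f^0$ be $f$ with $t_1$ reset to $t_0$, and write $q^0_e=q_{f^0,e}$. Let $\Pi$ be the orthogonal projection onto gradients in $L^2(f^0dx)^d$. The operator $H=1_{E_1}\Pi1_{E_1}$ on $L^2(E_1)^d$ is self-adjoint, with spectrum in $[0,1]$. Use normalized volume for the norm and inner product on this space. For unit vectors $e$ and $w\perp v$,

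$$\|(I-H)v\|+\|Hw\|\le C\delta,\qquad\mathbb E_\xi\|q_e^0-e\|^2\le C\delta^2. \tag{19}$$

For the first inequality, rescale $Y$ to the first tile $Q_1$. By (18), $v1_{E_1}$ is close to $\nabla Y$, which $\Pi$ fixes. Likewise $w1_{E_1}$ is close to $w\,\partial_vY-v\,\partial_wY$. This field is divergence-free and supported where $f^0$ is constant, so $\Pi$ annihilates it.

For the second, comparison with the constant medium in (3) gives $\|q_{f,e}-e\|_2^2\le C\nu$. Translation symmetry then gives $\mathbb E\int_{Q_1}|q_{f,e}-e|^2\le C\nu|Q_1|$. By (3) again,

$$\mathbb E\|q_e^0-q_{f,e}\|_2^2\le C\,\mathbb E\int_{E_1}|q_{f,e}|^2\le C\nu|Q_1|.$$

The field $q_e^0-e$ is harmonic in $Q_1$. Its squared supremum on $E_1$ is therefore at most $C$ times its mean square on $Q_1$. This proves (19).

Now give $E_1$ the conductivity $t$. The corrector equation becomes $q-q_e^0+(t/t_0-1)\Pi(1_{E_1}q)=0$. On $E_1$ its solution is $q=(I+(t/t_0-1)H)^{-1}q_e^0$. By (3),

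$$e'^\top(K_f-K_{f^0})e=|E_1|\,\langle q_{e'}^0,g_t(H)q_e^0\rangle,\qquad g_t(u)=\frac{t_0(t-t_0)}{t_0+u(t-t_0)}.$$

For $0\le u\le1$ put $m_u=t_0+u(m-t_0)$, $M_u=t_0+u(M-t_0)$, and

$$y(u)=u\Big(\frac{\sqrt M+\sqrt m}{\sqrt{M_u}+\sqrt{m_u}}\Big)^2,\qquad\omega(u)=\frac{t_0^2\,y(u)}{u\sqrt{m_uM_u}}.$$

Both functions are smooth on $[0,1]$, uniformly in $t_0\in[m,M]$. The number $\rho y(u)$ is the analogue of $\rho$ for the interval $[m_u,M_u]\subset[m,M]$, so $0\le y\le1$. The Chebyshev expansion in (15) gives

$$\frac1{t_0+u(t-t_0)}=\frac1{\sqrt{m_uM_u}}\Big(1+2\sum_{j\ge1}(\rho y(u))^jT_j(b(t))\Big).$$

Hence $\int g_t(u)T_j(b(t))\,d\mu_0(t)=-\rho^j\omega(u)y(u)^{j-1}$ for $j\ge2$. Differentiating the product law and using translation symmetry, we obtain

$$\partial_{\xi_j}\Psi=-\nu\rho^j\sigma(\omega y^{j-1}),\qquad\sigma(\varphi)=\mathbb E_\xi\sum_{i,l}A_{il}\langle q^0_{e_i},\varphi(H)q^0_{e_l}\rangle. \tag{20}$$

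For indefinite $A$ a single derivative may vanish, so we combine them. Let $\pi(y)$ be the probability of at least $k$ successes in $k+\ell$ independent trials with success probability $y$. This polynomial contains only the powers $y^k,\dots,y^{k+\ell}$. Its absolute coefficients sum to at most

$$2^\ell\sum_{i\le\ell}\binom{k+\ell}i\le(6+6/\eta)^\ell.$$

Markov's inequality gives $\pi(y)\le2y$ and $1-\pi(y)\le(1+1/\eta)(1-y)$. So $\varphi=\omega\,\pi(y)$ satisfies $|\varphi(u)|\le C_\eta u$ and $|\varphi(u)-\varphi(1)|\le C_\eta(1-u)$. The spectral theorem and (19) now give

$$\sigma(\varphi)=\frac{t_0^2}{\sqrt{mM}}\,v^\top Av+O_\eta(\delta),$$

uniformly in $k,N,\xi$. Fix $\delta$ so small that the error is less than half the main term. By (20),

$$\max_j|\partial_{\xi_j}\Psi(\xi)|\ge c_\eta\,\rho^{k+\ell+1}(6+6/\eta)^{-\ell}.$$

If $\eta$ is small enough in terms of $\epsilon$, the right side is at least $2a_k$ with $a_k=c_\epsilon\rho^{(1+\epsilon)k}$. A maximizer of $\Psi(\xi)-a_k\|\xi\|_1$ on the unit $\ell^1$ ball cannot then be interior. At that maximizer $\Psi(\xi)\ge\Psi(0)+a_k$, which is (17).

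For the variance, put $X_i=\sum_l\int_{E_i}|q_{f,e_l}|^2$. By (3), resampling $t_i$ changes $K_f$ by at most $CX_i$. We have $\sum_iX_i\le C$, and the Meyers bound gives $X_i\le C|E_i|^{1-2/p}$. The Efron–Stein inequality completes the proof of the claim.

For fixed $k$, combine (9), (10), (16) and (17) with Theorem 1. This gives

$$c_\epsilon\rho^{(1+\epsilon)k}\le\Delta_k(\Phi_A)\le C\rho^k.$$

The first two assertions of Theorem 3 follow, since the risk is nonincreasing in $n$.

For the third, put $\Lambda=n^{-1}N\log N$. Then $\Lambda\to\infty$, $\kappa_N\to\infty$ and $\kappa_N=o(\log N)$. With $k=\lfloor(1-\epsilon)\kappa_N\rfloor$ we eventually have $1+kN/n\le\Lambda$ and $\Lambda^k\le N^{1-\epsilon}$. The second term of (16) is then polynomially small in $N$, whereas $\rho^k=N^{-o(1)}$. With $k=\lceil(1+\epsilon)\kappa_N\rceil$, the first term of (9) is at most

$$N(C_L\Lambda^{-1}\log\Lambda)^{k+1}\le N^{-\epsilon+o(1)}.$$

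The gap (17) is $N^{-o(1)}$ and dominates both standard deviations, so (10) applies. Letting $\epsilon\to0$ gives the exponent.

Finally, if $n\ge aN\log N$ with $a>0$, take $k$ to be a small multiple of $\log N$ in (16). This gives a polynomial rate. If $n=o(N\log N)$ along a subsequence, the third assertion applied to $\max(n,N)$ shows that the risk there is at least $N^{-o(1)}$. This proves Theorem 3.

## 7 Hölder classes and point counts

The limit in Theorem 1 does not depend on the presence of a grid. Fix $s>0$ and replace $\mathcal V_N$ by the densities with $m\le f\le M$ and $\|f\|_{C^s}\le N^{s/d}$. These are the classes of [1], with a radius that permits oscillation of order one at length $N^{-1/d}$. Under the hypothesis of Theorem 1, their minimax risk also tends to $\Delta_k(\Phi)/2$, computed with $\Sigma=[m,M]$. In particular, the limit is the same for every $s$.

For the upper bound, use $N'=N^{1+o(1)}$ voxels with $N'/N\to\infty$. The voxel average of $f$ lies in $\mathcal V_{N'}$ and gives the same law of counts. It differs uniformly from $f$ by $O((N/N')^{\min(s,1)/d})$, using the interpolation bound $\|\nabla f\|_\infty\le C_sN^{1/d}$ when $s\ge1$. Apply the estimator of Section 3 and (3).

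For the lower bound, use the priors of Section 4 on $N''=N^{1-o(1)}$ voxels with $N''/N\to0$. Replace each block $a$ by $1+(1-\epsilon)(a-1)$, which preserves matching. Divide the medium by its integral, and convolve it with a smooth probability kernel of width $\epsilon$ times the voxel side. With probability tending to one, the result lies in the Hölder class. Convolution adds independent noise to the observations, so it cannot increase total variation. The medium has changed by $O(\sqrt\epsilon)$ in $L^2$. Uniform continuity of $K_f$ gives the lower bound as $\epsilon\to0$.

For two-phase media, Theorems 1 and 2 also hold for point counting, where one records $n$ uniform locations and the phase at each. Retaining each location with probability $f/M$ produces at least $mn/(2M)$ independent observations from $f/\int f$, with probability tending to one. This gives the upper bounds. For the lower bounds, the Poisson means of the two phase counts in a voxel are affine functions of $a(x)$ of size $O(n/N)$. The expansion that proves (9) therefore applies to these counts as well.
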